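# THE NUMBER OF INTEGER VARIABLES IN EXACT MILP FORMULATIONS OF BILINEAR SYSTEMS OVER BOXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many integer variables are needed to model a system of bilinear inequalities $w_t\ge x^TQ_ty$ exactly, when $x$ and $y$ range over mixed integer boxes. Binary expansion gives a mixed integer linear programming (MILP) formulation, and it can be applied to linear forms instead of single variables. We prove that the best such expansion uses at most twice as many integer variables as any mixed integer convex formulation of any size, up to an additive term depending only on the dimension. The factor two is tight. It disappears for equations, and when $x$ is continuous and $y$ is integer. For fixed matrices and integer variables with a common bound $N$, we show that the minimum is $(\rho+o(1))\log_2N$, where $\rho$ is the noncommutative rank of the matrices $Q_t$, and that binary expansion attains this rate. For all bounds, an expansion that is best up to an additive constant depending on the matrices can be found in polynomial time.

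**Key words.** bilinear problems, binary expansion, mixed integer formulations, noncommutative rank, monotone sets

## 1. Introduction.

Consider the mixed integer bilinear set

$$
\mathcal E:=\{(x,y,w)\in X\times Y\times\mathbb R^p:\ w_t\ge x^TQ_ty,\ \ t=1,\dots,p\},\tag{BLS}
$$

where $Q_1,\dots,Q_p\in\mathbb Z^{m\times n}$. Here $X$ consists of the points $0\le x\le a$ in which some specified coordinates are integer, $Y$ is defined in the same way from $0\le y\le b$, and $a,b$ are vectors of positive integers. An equation is modeled by listing both $Q_t$ and $-Q_t$.

A bounded mixed integer bilinear program optimizes a linear function over $\mathcal E$ subject to linear constraints. One MILP formulation of $\mathcal E$ therefore converts all programs with these matrices and bounds into MILPs, whatever their linear terms and right hand sides.

The standard formulation writes one factor of each product in binary [11] and linearizes the resulting products with McCormick inequalities [17]. Gupte, Ahmed, Cheon, and Dey [12] described the convex hull of this formulation for a single term. They tested it on problems with one or two integer factors per term, and preferred it to unary expansion because it has fewer binary variables. The effect of binarization on branching and cutting is studied in [1, 6, 19]. Selecting few variables whose fixing makes a quadratic problem linear is a vertex cover problem [13]. Economical approximations of squares and products appear in [2, 4]. Lower bounds on the number of integer variables are known for small formulations of combinatorial problems [5]. For formulations of unrestricted size, the main tool is the midpoint argument of Lubin, Vielma, and Zadik [16], which readily shows that a single product needs logarithmically many integer variables.

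Our objective is to decide whether any formulation of a whole bilinear system can do substantially better than binary expansion. A *formulation* of $\mathcal E$ with $k$ integer variables is a convex set in an extended space whose points with $k$ designated integer coordinates project onto $\mathcal E$. Original variables that are declared integer count towards $k$. Let $\iota$ be the least possible $k$. Let $\tau$ be the least total number of bits in a family of linear forms in the integer coordinates of $x$ or of $y$ whose values make all the constraints linear (Definition 2.1). With $d=m+n$, we prove the following.

1. For all matrices, bounds, and variable types,
$$\tfrac12\tau-O(d\log d)\le\iota\le\tau+d.$$
The factor $\frac12$ can be dropped for systems of equations, and when $x$ is continuous and $y$ is integer (Theorem 3.3). In general it is best possible.
2. For fixed matrices, if all variables are integer with a common bound $N\ge2$, then
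$$\rho\log N-O\big((\log N)^{5/6}\big)\le\iota\le\rho\log N+O(1),$$
where $\rho$ is the noncommutative rank of $Q_1,\dots,Q_p$ (Theorem 3.4). In this case inequalities are asymptotically as expensive as equations.
3. When $\tau$ is finite, linear forms with at most $\tau+C$ bits can be found in polynomial time, where $C$ depends only on the matrices (Proposition 2.4).

The upper bounds come from MILPs of polynomial size, whereas the lower bounds allow general integer variables and arbitrary convex constraints. To our knowledge, the optimal count was not previously known for general bilinear systems. The lower bounds concern $\mathcal E$ itself, and a particular instance with further linear constraints may need fewer integer variables.

Section 2 constructs the formulations and relates $\iota$ to monotone sets. Section 3 proves the lower bounds. Section 4 gives examples, including two that show why the hypotheses are needed. Section 5 concludes.

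Throughout, logarithms have base 2 and $q_t(x,y):=x^TQ_ty$. We write $e_i$ for a unit vector and $\|\cdot\|$ for the Euclidean or operator norm. Shannon entropy and mutual information are denoted by $H(\cdot)$ and $I(\cdot\,;\cdot)$.

## 2. MILP formulations.

### 2.1. Binary expansion of linear forms.

Rational subspaces $U\subseteq\mathbb R^m$ and $V\subseteq\mathbb R^n$ form a *vanishing pair* if $u^TQ_tv=0$ for all $u\in U$, $v\in V$, and $t$.

**Definition 2.1.** *A* cover *is a family of nonzero vectors $f_i\in\mathbb Z^m$ and $g_j\in\mathbb Z^n$, supported on the integer coordinates, such that $U=\bigcap_if_i^\perp$ and $V=\bigcap_jg_j^\perp$ form a vanishing pair. The* cost *of $f_i$ is $\lfloor\log\sum_l|f_{il}|a_l\rfloor+1$, and the cost of $g_j$ is defined likewise from $b$. We let $\tau$ be the least total cost of a cover, with $\tau=\infty$ if there is none.*

A cover exists exactly when no term multiplies two continuous variables. In that case the unit vectors of all integer coordinates form one.

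**PROPOSITION 2.2.** *A cover of cost $c$ yields a MILP formulation of $\mathcal E$ with $c$ binary variables, at most $d$ general integer variables, and $O(dc+d+p)$ constraints. Hence $\iota\le\tau+d$.*

*Proof.* In bases extending bases of $U$ and $V$, the $U\times V$ block of each $Q_t$ is zero. So there are rational vectors $\alpha_{ti},\beta_{tj}$ with

$$
x^TQ_ty=\sum_i(f_i^Tx)(\alpha_{ti}^Ty)+\sum_j(\beta_{tj}^Tx)(g_j^Ty).\tag{2.1}
$$

Keep the bounds and integrality restrictions on $x$ and $y$. Write $f_i^Tx=\mu_i+\sum_k2^{k-1}z_{ik}$, where $\mu_i$ is the minimum of $f_i^Tx$ on $X$ and the number of binary variables $z_{ik}$ is the cost of $f_i$. As in [12], replace each product $z_{ik}y_j$ by a variable $v$ satisfying

$$0\le v\le b_jz_{ik},\qquad 0\le y_j-v\le b_j(1-z_{ik}).$$

This is exact because $z_{ik}$ is binary. After treating the forms $g_j^Ty$ in the same way, (2.1) is linear. ∎

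### 2.2. Finding a cheap cover.

Define

$$\rho:=\min\{\operatorname{codim}U+\operatorname{codim}V:\ (U,V)\text{ is a vanishing pair}\}.$$

By a theorem of Fortin and Reutenauer [8], $\rho$ is the *noncommutative rank* of $Q_1,\dots,Q_p$. We use the following result. It is stated in [15] for square matrices, and the rectangular case follows by padding with zeros.

**PROPOSITION 2.3** (Ivanyos, Qiao, and Subrahmanyam [15]). *A vanishing pair attaining $\rho$ can be computed in deterministic polynomial time. Moreover, there are $\kappa\ge1$ and rational $\kappa\times\kappa$ matrices $Z_t$ such that $\sum_tQ_t\otimes Z_t$ has rank $\rho\kappa$.*

To account for the bounds, we weight codimensions along a flag of subspaces. Weights of this kind also occur in operator scaling [9].

**PROPOSITION 2.4.** *Assume $\tau<\infty$. A cover of cost at most $\tau+C$ can be computed in polynomial time, where $C$ depends only on $Q_1,\dots,Q_p$. If all variables are integer with common bound $N$, its cost is at most $\rho\log N+C$.*

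*Proof.* Give an integer coordinate $x_i$ the weight $k_i=\lfloor\log a_i\rfloor+1$, and define the weights $k'_j$ for $y$ likewise. Give every continuous coordinate a weight equal to one plus the sum of all these weights. Order the coordinates of $x$, and those of $y$, by nonincreasing weight. For $s\ge1$ put

$$E_s=\operatorname{span}\{e_i:k_i\ge s\},\qquad\omega(U)=\sum_s\big(\dim E_s-\dim(E_s\cap U)\big),$$

and define $E'_s$ and $\omega'(V)$ analogously. The function $\omega$ is submodular and strictly decreasing. It equals the total weight of the pivot positions in the reduced row echelon basis of $U^\perp$.

In any cover, at least $\dim E_s-\dim(E_s\cap U)$ of the forms $f_i$ are nonzero on $E_s$, and each of these costs at least $s$. Summing over $s$ gives

$$\tau\ge\tau_0:=\min\{\omega(U)+\omega'(V):\ (U,V)\text{ is a vanishing pair}\}.$$

Conversely, take a pair attaining $\tau_0$, and scale the two echelon bases to primitive integer vectors. No pivot is continuous, since a continuous weight exceeds $\tau$. The continuous coordinates come first, so these vectors vanish on them and form a cover. A vector $f$ with pivot $i$ costs at most $k_i+\log\|f\|_1+1$. It remains to find a minimizing pair whose basis vectors are bounded in terms of the matrices alone.

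*Claim 1. A minimizing pair can be found in time polynomial in the weights and the size of the matrices.* On $\bigoplus_sE_s\times\bigoplus_{s'}E'_{s'}$, consider the bilinear forms $u_s^TQ_tv_{s'}$ for all $t,s,s'$. A vanishing pair $(U,V)$ gives the vanishing pair

$$\Big(\bigoplus_s(E_s\cap U),\ \bigoplus_{s'}(E'_{s'}\cap V)\Big)$$

for these forms, of total codimension $\omega(U)+\omega'(V)$. Every vanishing pair for these forms is contained in one of this type, obtained by taking the spans of all components. Now apply Proposition 2.3. ⋄

Apply Claim 1 with the weights $(n+1)k_i$ and $(n+1)k'_j-1$. The objective becomes $(n+1)(\omega(U)+\omega'(V))-\operatorname{codim}V$. We therefore obtain a pair that attains $\tau_0$ and, subject to this, has least $\dim V$.

This pair is unique. Indeed, if $(U',V')$ is another, then $(U+U',V\cap V')$ and $(U\cap U',V+V')$ are vanishing pairs, and both attain $\tau_0$ by submodularity. Minimality of the dimension gives $V=V'$, and strict monotonicity then gives $U=U'$.

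The objective depends only on pivot positions, so the output is the only vanishing pair with its pivot positions. For fixed matrices there are thus at most $m!\,n!\,2^d$ possible outputs over all bounds and variable types. This bounds the basis vectors, and the cover costs at most $\tau_0+C$. In the integer case with a common bound, $\tau_0=\rho(\lfloor\log N\rfloor+1)$. ∎

### 2.3. Formulations and monotone sets.

Call a set $A\subseteq\mathbb R^m\times\mathbb R^n$ *monotone* if

$$(x-x')^TQ_t(y-y')\ge0\qquad\text{for all }(x,y),(x',y')\in A\text{ and all }t.$$

Monotonicity is preserved by translations, and by scaling $x$ and $y$ by two independent positive numbers. The first part of the next proposition is the midpoint argument of [16].

**PROPOSITION 2.5.**

1. *If $\mathcal E$ has a formulation with $k$ integer variables, then $X\times Y$ can be partitioned into at most $2^k$ monotone sets.*
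2. *If all variables are integer and $X\times Y$ can be partitioned into at most $2^k$ monotone sets, then $\mathcal E$ has a MILP formulation with $k+d$ integer variables.*

*Proof.* Put $q=(q_1,\dots,q_p)$. For convex weights $\lambda_v$ on finitely many points $v\in\mathbb R^d$,

$$
\sum_v\lambda_vq(v)-q\Big(\sum_v\lambda_vv\Big)=\frac12\sum_{v,v'}\lambda_v\lambda_{v'}\,q(v-v').\tag{2.2}
$$

For the first part, lift each point $(v,q(v))$, with $v\in X\times Y$, to the formulation. Classify $v$ by the parities of the $k$ integer coordinates of its lift. For $v,v'$ in one class, the midpoint of the lifts is feasible, so its projection lies in $\mathcal E$. Then (2.2) gives $q(v-v')\ge0$.

For the second part, label the classes by distinct vectors in $\{0,1\}^k$, and let $c(v)$ be the label of $v$. Introduce convex weights $\lambda_v$ and require

$$(x,y)=\sum_v\lambda_vv\in\mathbb Z^d,\qquad\sum_v\lambda_vc(v)\in\mathbb Z^k,\qquad w\ge\sum_v\lambda_vq(v).$$

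Every point of $\mathcal E$ is feasible. Conversely, the second condition confines the support of $\lambda$ to one class, and (2.2) gives $w\ge q(x,y)$. ∎

## 3. Lower bounds.

By Proposition 2.5, it suffices to show that monotone sets cannot be large.

### 3.1. Arbitrary bounds.

All implied constants in this subsection are absolute. We first show that the affine hull of a dense subset of a box has cheap equations. This is a variant of Siegel's lemma (cf. [3]).

**LEMMA 3.1.** *Suppose that all coordinates of $x$ are integer. Let $\emptyset\ne F\subseteq X$ and $U=\operatorname{span}(F-F)$. Then $U^\perp$ is spanned by integer vectors of total cost at most $\log(|X|/|F|)+O(d\log d)$.*

*Proof.* Let $k=\dim U$ and $D=\operatorname{diag}(a)$. The lattices

$$\Lambda=D^{-1}(U\cap\mathbb Z^m),\qquad\Lambda'=D(U^\perp\cap\mathbb Z^m)$$

are primitive sublattices of the dual lattices $D^{-1}\mathbb Z^m$ and $D\mathbb Z^m$, and their spans are orthogonal complements. Hence $\det\Lambda'=\det D\cdot\det\Lambda\le|X|\det\Lambda$.

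Triangulate $D^{-1}F$ by inserting its points in lexicographic order. This gives at least $|F|-k\ge|F|/(k+1)$ simplices of dimension $k$, each of volume at least $\det\Lambda/k!$. Their union has diameter at most $\sqrt m$, so its volume is at most $m^{k/2}$. Thus $\det\Lambda\le(k+1)!\,m^{k/2}/|F|$.

By Minkowski's second theorem, $U^\perp$ has a basis of integer vectors $f_i$ with

$$\prod_i\|Df_i\|\le m^{m/2}\det\Lambda'\le d^{O(d)}|X|/|F|.$$

The cost of $f_i$ is at most $1+\log(\sqrt m\,\|Df_i\|)$, and the result follows by summation. ∎

**PROPOSITION 3.2.** *Suppose that all variables are integer, and let $A\subseteq X\times Y$ be monotone with $|A|\ge\delta|X||Y|>0$. Then there are $F\subseteq X$ and $G\subseteq Y$ such that $\operatorname{span}(F-F)$ and $\operatorname{span}(G-G)$ form a vanishing pair and*

$$|F||G|\ge2^{-n}\delta^2|X||Y|.$$

*If the list of matrices is closed under negation, we can achieve $|F||G|\ge\delta|X||Y|$.*

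*Proof.* Enlarge $A$ to a maximal monotone subset of $X\times Y$, and put $A_x=\{y:(x,y)\in A\}$. For fixed $x$ the monotonicity conditions are affine in $y$. By maximality, $A_x$ therefore contains every integer midpoint of two of its points.

For $(x,y)\in A$, let $R(x,y)=\{y'\in A_x:2y-y'\in A_x\}$. Counting the ordered pairs in $A_x$ that agree modulo 2, and using the Cauchy–Schwarz inequality twice, we get

$$\sum_{(x,y)\in A}|R(x,y)|\ge2^{-n}\sum_x|A_x|^2\ge2^{-n}|A|^2/|X|.$$

Choose $y$ with the largest contribution to the left hand side, and let $F=\{x':(x',y)\in A\}$. Choose $x\in F$ for which $G=R(x,y)$ is largest. Then $|F||G|\ge2^{-n}|A|^2/(|X||Y|)$, which is the required bound. For $x'\in F$ and $y'\in G$, compare $(x',y)$ with both $(x,y')$ and $(x,2y-y')$. The two inequalities give $(x'-x)^TQ_t(y'-y)=0$, so we have a vanishing pair.

If the list is closed under negation, each $q_t$ vanishes on $A-A$. By polarization it vanishes on $W=\operatorname{span}(A-A)$. Let $F$ be the projection of $A$ to $X$, and let $G$ be a largest fiber $A_x$, so that $|F||G|\ge|A|$. For $u\in F-F$ and $v\in G-G$, the space $W$ contains $(0,v)$ and some $(u,v')$. Hence $u^TQ_tv=q_t(u,v'+v)-q_t(u,v')=0$. ∎

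**THEOREM 3.3.** *For all matrices, bounds, and variable types,*

$$\tfrac12\tau-O(d\log d)\le\iota\le\tau+d.$$

*Moreover, $\iota\ge\tau-O(d\log d)$ in each of the following cases.*

1. *The list of matrices is closed under negation.*
2. *All coordinates of $x$ are continuous and all coordinates of $y$ are integer. In this case we also have $2^\iota\ge|\{(Q_1y,\dots,Q_py):y\in Y\}|$.*

*Proof.* The upper bound is Proposition 2.2. Assume $\iota<\infty$, and partition $X\times Y$ into at most $2^\iota$ monotone classes. If all variables are integer, some class has density at least $2^{-\iota}$. Apply Proposition 3.2 to it, and then Lemma 3.1 to $F$ and to $G$. This gives a cover of cost at most $2\iota+O(d\log d)$, or $\iota+O(d\log d)$ in case 1.

If there are continuous variables, restrict them to multiples of $1/K$ and rescale them by $K$. The resulting integer instance inherits the partition. It therefore has a cover satisfying the same cost bound, which does not depend on $K$. A vector involving a rescaled coordinate costs more than $\log K$. For large $K$ no such vector occurs, and we have a cover of the original instance with the same cost.

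For case 2, assign to each $x\in X$ the list of classes of the points $(x,y)$, $y\in Y$. There are finitely many lists, so one of them is shared by a set $X'$ that affinely spans $\mathbb R^m$. Suppose that $y$ and $y'$ have the same class in this list. Then $(x-x')^TQ_t(y-y')\ge0$ for all $x,x'\in X'$. Exchanging $x$ and $x'$ gives equality, so $Q_ty=Q_ty'$ for all $t$. This proves the bound on $2^\iota$. In particular, all the maps $Q_t$ are constant on some $G\subseteq Y$ with $|G|\ge2^{-\iota}|Y|$. Lemma 3.1 applied to $G$ gives the required cover. ∎

*Remark 1.* Case 2 is the model of [12]. If the matrices have no common nonzero null vector, then $\iota\ge\sum_j\log(b_j+1)$. The number of binary variables in the formulation of [12] then exceeds $\iota$ by less than $n$.

### 3.2. Integer variables with a common bound.

We now remove the factor two when $X\times Y=\{0,\dots,N\}^d$. In this subsection, $C$ and the implied constants depend only on the matrices, and $C$ may change from line to line.

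**THEOREM 3.4.** *For $N\ge2$, every monotone set $A\subseteq\{0,\dots,N\}^d$ satisfies*

$$|A|\le N^{d-\rho}\,2^{O((\log N)^{5/6})}.\tag{3.1}$$

*Consequently, if all variables are integer with common bound $N$, then*

$$\rho\log N-O\big((\log N)^{5/6}\big)\le\iota\le\rho\log N+O(1).$$

For one matrix, a bound of this kind follows from Minty's parametrization of monotone sets [18]. Let $Q$ be a nonnegative integer combination of the $Q_t$, of rank $r$. If two points of $A$ have the same value of $x+Qy$, their difference $(u,v)$ satisfies $0\le u^TQv=-\|u\|^2$. So $x+Qy$ determines both $x$ and $Qy$, and $|A|=O(N^{d-r})$. This does not suffice for systems, because $\rho$ can be almost twice the largest rank in the span of the matrices [7].

Our proof expands a random point of $A$ in digits, and reads the digits of $x$ somewhat ahead of those of $y$. For a suitable lead, the next digits of $x$ and $y$ are nearly independent. On a product set the monotonicity inequalities become equations, and equations detect $\rho$. We borrow the averaging of entropy over scales from [14], and the use of the chain rule to find small conditional mutual information from [20].

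The first lemma is a form of the positivity of capacity in operator scaling [10]. We may assume $\rho\ge1$, since the theorem is trivial otherwise.

**LEMMA 3.5.** *If $S\in\mathbb R^{m\times m}$ and $T\in\mathbb R^{n\times n}$ have norm at most 1, then*

$$|\det S\det T|\le C\max_t\|S^TQ_tT\|^\rho.$$

*Proof.* We may assume that $S$ and $T$ are invertible. Take $M=\sum_tQ_t\otimes Z_t$ from Proposition 2.3, and put

$$M'=(S\otimes I)^TM(T\otimes I)=\sum_t(S^TQ_tT)\otimes Z_t.$$

Let $\pi(\cdot)$ be the product of the $\rho\kappa$ largest singular values. It is the norm of an exterior power, and hence submultiplicative. All singular values of $(S\otimes I)^{-1}$ are at least 1, so $\pi((S\otimes I)^{-1})\le|\det S|^{-\kappa}$, and likewise for $T$. Therefore

$$0<\pi(M)\le|\det S\det T|^{-\kappa}\,\|M'\|^{\rho\kappa}.$$

Now use $\|M'\|\le C\max_t\|S^TQ_tT\|$ and take $\kappa$-th roots. ∎

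The next lemma treats one pair of digits.

**LEMMA 3.6.** *Let $\ell\ge1$ be an integer and $B=2^\ell$. Let $(x,y)$ be any random point of a finite monotone subset of $[0,B)^d$, and let $\xi=\lfloor x\rfloor$ and $\eta=\lfloor y\rfloor$ coordinatewise. Then*

$$H(\xi)+H(\eta)\le(d-\rho)\ell+C+d\ell^3I(\xi;\eta).$$

*Proof.* Write $I=I(\xi;\eta)$. Let $\Sigma$ be the support of $(\xi,\eta)$, and let $\sigma$ be the probability of $\Sigma$ under the product of the two marginal distributions. Jensen's inequality gives

$$-I=\mathbb E\log\frac{P(\xi)P(\eta)}{P(\xi,\eta)}\le\log\sigma,$$

so $\sigma\ge2^{-I}\ge1-I$.

Take copies $\xi_1,\dots,\xi_\ell$ of $\xi$ and $\eta_1,\dots,\eta_\ell$ of $\eta$, all mutually independent. Call this tuple *good* if $(\xi_i,\eta_j)\in\Sigma$ for all $i,j$. It fails to be good with probability at most $\ell^2I$.

*Claim 1. There are at most $2^{(d-\rho)\ell^2+C\ell}$ good tuples.* Rounding changes each monotonicity inequality by at most $CB$. Compare $(\xi_i,\eta_j)$ with $(\xi_1,\eta_1)$, and then $(\xi_i,\eta_1)$ with $(\xi_1,\eta_j)$. For a good tuple this gives

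$$|(\xi_i-\xi_1)^TQ_t(\eta_j-\eta_1)|\le CB\qquad\text{for all }i,j,t.\tag{3.2}$$

From the vectors $\xi_i-\xi_1$ and the unit vectors of $\mathbb R^m$, choose the columns of a square matrix $S$ so as to maximize $|\det S|$. Choose $T$ in the same way from the vectors $\eta_j-\eta_1$ and the unit vectors of $\mathbb R^n$. Both are nonsingular integer matrices with entries at most $B$ in absolute value.

Every entry of $S^TQ_tT$ is $O(B)$. This is immediate when a unit vector is involved, and follows from (3.2) otherwise. Lemma 3.5, applied to $S/(dB)$ and $T/(dB)$, yields

$$|\det S\det T|\le CB^{d-\rho}.$$

By Cramer's rule and the choice of $S$, every $\xi_i$ lies in $\xi_1+S[-1,1]^m$. This set contains at most $3^m|\det S|$ integer points. Similarly, there are at most $3^n|\det T|$ possibilities for each $\eta_j$. There are at most $2^{C\ell}$ choices of $(\xi_1,\eta_1,S,T)$, and each accounts for at most $(CB^{d-\rho})^\ell$ good tuples. ⋄

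There are at most $2^{d\ell^2}$ tuples in all. Conditioning on whether the tuple is good, we obtain

$$\ell\big(H(\xi)+H(\eta)\big)\le1+(d-\rho)\ell^2+C\ell+\ell^2I\cdot d\ell^2.$$

Dividing by $\ell$ completes the proof. ∎

*Proof of Theorem 3.4.* Assume $A\ne\emptyset$, and set

$$L=\lceil\log(N+1)\rceil,\qquad\ell=\lceil L^{1/6}\rceil,\qquad K=\lceil L/\ell\rceil\le\ell^5,\qquad B=2^\ell.$$

Let $(x,y)$ be uniformly distributed on $A$, and write its digit vectors in base $B$ as

$$x=\sum_{i=1}^KB^{K-i}\xi^i,\qquad y=\sum_{j=1}^KB^{K-j}\eta^j.$$

Put $\mathcal F_{ij}=(\xi^1,\dots,\xi^{i-1},\eta^1,\dots,\eta^{j-1})$ and $I_{ij}=I(\xi^i;\eta^j\mid\mathcal F_{ij})$. Two applications of the chain rule give

$$\sum_{i,j=1}^KI_{ij}=I(x;y)\le dK\ell.\tag{3.3}$$

Condition on a value of $\mathcal F_{ij}$. Subtract the known digits, and then divide $x$ by $B^{K-i}$ and $y$ by $B^{K-j}$. The result is a random point of a monotone subset of $[0,B)^d$ whose integer part is $(\xi^i,\eta^j)$. Bilinearity is what allows the two scale factors to differ. Applying Lemma 3.6 and averaging over $\mathcal F_{ij}$, we get

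$$H(\xi^i,\eta^j\mid\mathcal F_{ij})\le(d-\rho)\ell+C+d\ell^3I_{ij}.\tag{3.4}$$

The terms in (3.3) are nonnegative, and different diagonals $i=j+s$ are disjoint. Hence some $s\in\{0,\dots,\ell^4-1\}$ satisfies

$$\sum_{j=1}^{K-s}I_{j+s,\,j}\le dK/\ell^3.\tag{3.5}$$

If $s\ge K$, then $\log|A|\le dK\ell\le d\ell^5$ and (3.1) holds. Otherwise, reveal the first $s$ digits of $x$, then the pairs $(\xi^{j+s},\eta^j)$ for $j=1,\dots,K-s$, and finally the last $s$ digits of $y$. The chain rule, with (3.4) and (3.5), gives

$$\log|A|=H(x,y)\le ds\ell+K\big((d-\rho)\ell+C\big)+d^2K\le(d-\rho)L+O(\ell^5).$$

This proves (3.1). By Proposition 2.5, some monotone set has at least $2^{-\iota}(N+1)^d$ points, which gives the lower bound on $\iota$. The upper bound follows from Propositions 2.2 and 2.4. ∎

## 4. Examples.

### 4.1. Some values of $\rho$.

If each $q_t$ is a single signed product $\pm x_iy_j$, as in the product bundling constraints of [12], then $\rho$ is the size of a minimum vertex cover of the bipartite graph of products. Indeed, a vertex cover gives a vanishing pair, and a matching of the same size gives a combination of the matrices with that rank. Here expanding single variables is asymptotically optimal for a common bound.

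For $(\sum_ix_i)(\sum_jy_j)$ we have $\rho=1$, whereas a cover by single variables needs $\min(m,n)$ of them.

For the three inequalities $w\ge x\times y$ with $x,y\in\{0,\dots,N\}^3$, every combination of the matrices has rank at most 2. A vanishing pair has $U=0$, or $V=0$, or $U=V$ equal to a line, so $\rho=3$. Theorem 3.4 gives $\iota=(3+o(1))\log N$, although any one aggregated inequality can be modeled with $2\log N+O(1)$ integer variables.

### 4.2. Unequal bounds.

**PROPOSITION 4.1.** *For every $k\ge1$ there are fixed matrices and integer boxes, indexed by $N$, with*

$$\tau\ge2k\log N,\qquad\iota\le(k+1)\log N+O(k).$$

*Thus the factor $\frac12$ in Theorem 3.3 cannot be increased.*

*Proof.* Let $x_0,y_0$ have bound $N^k$, and let $x_i,y_i$ have bound $N$ for $1\le i\le k$. Take the forms

$$x_0y_0,\qquad(x_0+x_i)y_0,\qquad x_0(y_0+y_i),\qquad i=1,\dots,k.$$

In a vanishing pair, either $U=0$, or $V=0$, or the coordinate with index 0 vanishes on both $U$ and $V$. So the bits of any cover determine $x$, or $y$, or $(x_0,y_0)$. Each of these takes at least $N^{2k}$ values, which gives the bound on $\tau$.

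Now classify the points by $x_0-y_0$ and by $x_0\bmod N$. Within a class, a difference $(u,v)$ has $u_0=v_0\in N\mathbb Z$ and $|u_i|,|v_i|\le N$ for $i\ge1$. All the forms are nonnegative on such a vector. We obtain at most $(2N^k+1)N$ monotone classes, and Proposition 2.5 applies. ∎

### 4.3. Factors linked by equations.

Additional linear inequalities in $(x,y)$ do not affect Theorem 3.4 as long as they leave a box with sides proportional to $N$. Equations linking $x$ and $y$ can change the answer completely.

**PROPOSITION 4.2.** *Let $n\ge2$ and*

$$\mathcal E'=\{(y,w):\ y\in\{0,\dots,N\}^n,\ \ w_i\ge\|y\|^2-2y_i^2,\ \ i=1,\dots,n\},$$

*which arises from $Q_i=I-2e_ie_i^T$ by imposing $x=y$. At least $n/2$ linear forms must be fixed to make all the constraints convex. Nevertheless, $\mathcal E'$ has a MILP formulation with $O(n/\log n)\log N+O(n)$ integer variables.*

*Proof.* If all the quadratics are convex on a subspace $W$, then the orthogonal projection of each $e_i$ onto $W$ has squared length at most $1/2$. Summing over $i$ gives $\dim W\le n/2$.

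Put $h=\lceil n^{1/3}\rceil$ and $B=4h$. Color $\{0,\dots,h-1\}^n$ greedily, with at most $(nh)^{4h^2}=2^{O(n)}$ colors, so that distinct vectors of one color differ in at least $4h^2$ coordinates. Write each digit vector of $y$ in base $B$ as $hs+c$, with $s\in\{0,1,2,3\}^n$ and $c\in\{0,\dots,h-1\}^n$. Classify $y$ by recording $s$ and the color of $c$ at each of the $\lceil\log_B(N+1)\rceil$ digit positions. This uses $O(n)$ bits per position.

Consider two distinct points in one class, and let $k$ be the highest position at which they differ. Their difference is $u=B^k(c-c'+\theta)$, where $c\ne c'$ have the same color and $\|\theta\|_\infty\le(h-1)/(B-1)\le1/4$. Hence

$$\|u\|^2\ge4h^2\cdot\tfrac9{16}B^{2k}\ge2\|u\|_\infty^2.$$

So all the quadratics are nonnegative on differences within a class, and the construction in the second part of Proposition 2.5 applies. ∎

The formulations used in Propositions 4.1 and 4.2 have one continuous variable for each integer point. They mark the limits of the lower bounds and are not meant for computation.

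## 5. Conclusion.

For bilinear systems over mixed integer boxes, binary expansion of well chosen linear forms uses at most twice the minimum number of integer variables, up to an additive term depending on the dimension. The factor two is unnecessary for equations and for products of a continuous vector with an integer vector. For fixed matrices and integer variables with a common bound, binary expansion is asymptotically optimal, and the number of forms to expand is the noncommutative rank.

We do not know whether the error term $O((\log N)^{5/6})$ can be replaced by a constant. We have also not studied the linear relaxations of the formulations in Proposition 2.2. The inequalities of [12] apply to each expanded product, and it would be useful to test them together with the covers of Proposition 2.4.
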